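\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\qLk}{q\text{-}\mathcal{L}}
\newcommand{\Hy}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of asymptotic normality for drift estimators\\
of a threshold CKLS process from discrete observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Mazzonetto and Nieto showed that the discretized maximum likelihood and quasi-maximum likelihood drift estimators of a stationary threshold Chan--Karolyi--Longstaff--Sanders (CKLS) process are consistent and asymptotically normal in high frequency and long time. We give a short proof of their theorem, including stable convergence, local asymptotic normality, irregular grids and unknown volatility. One identity, which follows directly from stationarity and is applied to three convex functions, replaces the hitting time analysis and the increment estimates of the original proof. For the maximum likelihood estimator, the argument also weakens the moment assumptions.

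\section{Introduction}

The threshold CKLS process solves the equation
\begin{equation}\label{eq:sde}
\vd X_t=\big(a(X_t)-b(X_t)X_t\big)\vd t+\sigma(X_t)|X_t|^{\gamma(X_t)}\vd B_t ,
\end{equation}
in which $a,b,\sigma,\gamma$ are step functions that may jump at finitely many \emph{thresholds}. Between two thresholds it moves like the interest rate model of~\cite{CKLS}. The choices $\gamma\equiv0$ and $\gamma\equiv1/2$ give threshold versions of the Ornstein--Uhlenbeck (OU) and Cox--Ingersoll--Ross (CIR) processes.

Inference for continuously observed threshold diffusions is developed in~\cite{Kut,LP,SC}. Discrete observations, with horizon $T\to\infty$ and mesh $\Delta\to0$, were treated by Mazzonetto and Pigato~\cite{MP} for $\gamma\equiv0$, and by Mazzonetto and Nieto~\cite{MN} for~\eqref{eq:sde}. The main result of the latter paper, \cite[Theorem~4.4]{MN}, concerns a discretized maximum likelihood estimator (MLE) and a quasi-maximum likelihood estimator (QMLE) of the drift. Both are consistent. If $T\Delta\to0$, both are asymptotically normal, and their contrasts satisfy a form of local asymptotic normality (LAN). For models without thresholds, LAN for the exact likelihood of the sample was recently obtained in~\cite{Ning,NS} with no condition linking $T$ and $\Delta$. Those results do not cover discontinuous coefficients, and we know of no other proof of the theorem of~\cite{MN}.

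In this paper we give a short proof of that theorem, stated below as Theorem~\ref{thm:main}. The difficulty is that the process may change regime between two observations. In~\cite{MP,MN} this event is controlled through hitting times. For~\eqref{eq:sde}, that approach involves Lamperti transforms, comparisons with drifted Brownian motions and squared Bessel processes, and Gaussian tail estimates, with different arguments for different ranges of~$\gamma$.

We use the following observation instead. If $X$ is stationary with drift $\beta$, then $F(X_h)$ and $F(X_0)$ have the same mean, so that
\begin{equation}\label{eq:idea}
\E\big[F(X_h)-F(X_0)-F'(X_0)(X_h-X_0)\big]
=-\E\Big[F'(X_0)\int_0^h\beta(X_u)\vd u\Big]=O(h).
\end{equation}
For convex $F$, the random variable on the left is non-negative. The choice $F(x)=x^2$ controls the increments, $F(x)=(x-r)^+$ controls the crossings of a threshold~$r$, and $F(x)=-\log x$ controls the singularity of the likelihood at the origin. The diffusion coefficient does not appear in~\eqref{eq:idea}, so the same computation serves for all exponents. We also work with the score, instead of comparing the discrete and continuous estimators. As a result, the information matrix and the martingale part of the discretization error need no rate of convergence.

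Several ingredients come from earlier work. The estimators are those of~\cite{MN}, and comparing sums with integrals before applying a martingale limit theorem is the scheme of~\cite{MP,MN}. Rewriting the likelihood by It\^o's formula before discretizing it was done for the CIR process in~\cite{BK}. Testing stationarity against a convex function is a classical Lyapunov argument. For $F(x)=(x-r)^+$, the remainder in~\eqref{eq:idea} is that of the discrete Tanaka formula, which is used to approximate local time in~\cite[Remark~4]{MP}. We pass from it to a crossing probability by separating the points near $r$ from the others, as is usual for inequalities like Avikainen's~\cite{Avi}. That inequality, applied to $L^p$ increments, gives the order $h^{p/(2p+2)}$, whereas~\eqref{eq:idea} gives the order $h^{1/2}$ that matches the condition $T\Delta\to0$. For a spectral approach to Riemann sums of stationary Markov processes, which we do not need, see~\cite{AC}.

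\paragraph{Outline.} Section~\ref{sec:frame} fixes the model and the assumptions. Section~\ref{sec:disc} defines the estimators and states the results. Appendix~\ref{app:prop} lists the classical facts that we use, and Appendix~\ref{app:proofs} contains the proofs. No result of~\cite{MN} is used. References to that paper are to its arXiv version.

\section{The framework: model and assumptions}\label{sec:frame}

\subsection{The model}

Let $B$ be a Brownian motion on $(\Omega,\mathcal F,(\mathcal F_t),\PP)$. Fix $d\ge0$ and $0=r_0<r_1<\dots<r_d<r_{d+1}=\infty$. The regimes are $I_j=[r_j,r_{j+1})$, except that $I_0=(-\infty,r_1)$ if $\gamma_0=0$. We write~\eqref{eq:sde} as $\vd X_t=\beta(X_t)\vd t+\varsigma(X_t)\vd B_t$, with
\[
\beta(x)=a_j-b_jx,\qquad \varsigma(x)=\sigma_j|x|^{\gamma_j},\qquad x\in I_j .
\]
As in~\cite{MN}, we take $\sigma_j>0$, $\gamma_j\in[0,1]$ and $\gamma_0\in\{0\}\cup[1/2,1]$, with $a_0>0$ if $\gamma_0\in[1/2,1)$ and $a_0\ge0$ if $\gamma_0=1$. The process is non-negative when $\gamma_0>0$. The thresholds and exponents are known. The true drift parameter is $\theta=(\theta_j)_{j=0}^d$, where $\theta_j=(a_j,b_j)^\top$.

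The letter $C$ denotes constants that depend neither on time nor on the grid. Note that
\begin{equation}\label{eq:growth}
|\beta(x)|\le C(1+|x|),\qquad \varsigma(x)\le C(1+|x|^{\gamma_d}).
\end{equation}

\subsection{Likelihood and quasi-likelihood}

Let $e_{j,k}(x)=x^k$ on $I_j$ and $e_{j,k}=0$ elsewhere. If $\gamma_0=0$, only the exponents $k=0,1,2$ are used with $j=0$. Set
\[
v_{j,m}=\begin{pmatrix}e_{j,m}\\-e_{j,m+1}\end{pmatrix},\qquad
A_{j,m}=\begin{pmatrix}e_{j,m}&-e_{j,m+1}\\-e_{j,m+1}&e_{j,m+2}\end{pmatrix}.
\]
These functions satisfy
\begin{equation}\label{eq:alg}
A_{j,m}\theta_j=\beta\,v_{j,m},\qquad
\varsigma^2\,v_{j,m}v_{j,m}^\top=\sigma_j^2A_{j,2m+2\gamma_j}.
\end{equation}
For a horizon $T$, put $Q(f)=\int_0^Tf(X_t)\vd t$ and $M(f)=\int_0^Tf(X_t)\vd X_t$. The Girsanov log-likelihood ($\ell=\Lk$) and the quasi-likelihood of~\cite{SC} ($\ell=\qLk$) both have the form
\begin{equation}\label{eq:contrast}
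\vartheta\mapsto\sum_{j=0}^d w_j\Big(\vartheta_j^\top M(v_{j,m_j})-\tfrac12\vartheta_j^\top Q(A_{j,m_j})\vartheta_j\Big).
\end{equation}
Here $(m_j,w_j)=(-2\gamma_j,\sigma_j^{-2})$ for $\ell=\Lk$, and $(m_j,w_j)=(0,1)$ for $\ell=\qLk$.

\subsection{Assumptions on the stationary distribution}

Throughout, $X$ is \emph{stationary}: it is positive recurrent, and $X_0$ follows the invariant law $\mu$. We write $\mu(f)=\int f\vd\mu$, and $\|f\|_p$ for the norm in $L^p(\mu)$. The moment assumptions are:
\begin{itemize}
\item $\Hy_{\qLk}$: $\mu(|x|^{2+2\gamma_d})<\infty$.
\item $\Hy_{\Lk}$: $\Hy_{\qLk}$ holds and, if $\gamma_0>0$, then $\mu(x^{-2})<\infty$.
\end{itemize}
Under $\Hy_\ell$, the entries of $A_{j,m_j}$ and $A_{j,2m_j+2\gamma_j}$ are $\mu$-integrable. We put $J_{j,m}=\mu(A_{j,m})$.

Assumption $\Hy_{\qLk}$ is the hypothesis $\mathcal H_{\qLk}$ of~\cite{MN}. Their hypothesis $\mathcal H_{\Lk}$ coincides with $\Hy_{\Lk}$ if $\gamma\equiv0$. Otherwise it requires moments of orders $\max(2+2\gamma_d,p)$ and $-q$, for some $p>1$ and $q>2$ with $1/p+2/q=1$. Thus $\mathcal H_{\Lk}$ implies $\Hy_{\Lk}$. The case $\gamma_0=0$, $\gamma\not\equiv0$, which $\mathcal H_{\Lk}$ excludes, is allowed here.

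\section{Estimation from discrete observations}\label{sec:disc}

The data are the values of $X$ at deterministic times $0=t_0<\dots<t_N=T$, which may depend on $N$ and need not be equally spaced. Let $\Delta=\max_i(t_{i+1}-t_i)$. All limits are taken as $N\to\infty$, and we always assume that
\[
T=T_N\to\infty,\qquad \Delta=\Delta_N\to0 .
\]
We may suppose that $\Delta\le1$. Put $\bar X_t=X_{t_i}$ for $t\in[t_i,t_{i+1})$. The discrete versions of $Q$ and $M$ are the left-point sums
\[
Q_N(f)=\int_0^Tf(\bar X_t)\vd t,\qquad M_N(f)=\int_0^Tf(\bar X_t)\vd X_t .
\]

\subsection{Expressions of the estimators}

Let $\kappa_j(x)$ be the point of $\overline{I_j}$ nearest to $x$. It splits $e_{j,m}$ into the continuous function $\kappa_j^m$ and the function $e_{j,m}-\kappa_j^m$, which is constant on each regime. Set $G_{j,m}=\int_{X_0}^{X_T}\kappa_j(y)^m\vd y$. Since $(\kappa_j^m)'=m\,e_{j,m-1}$ almost everywhere, It\^o's formula gives
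\begin{equation}\label{eq:ito}
M(\kappa_j^m)=G_{j,m}-\tfrac m2\,\sigma_j^2\,Q(e_{j,m+2\gamma_j-1}).
\end{equation}
Here and below, a term with the factor $m=0$ is omitted. Identity~\eqref{eq:ito} always holds for $m=1$, because $\kappa_j$ is Lipschitz. Under $\Hy_{\Lk}$ it also holds for $m\in\{-2\gamma_j,1-2\gamma_j\}$. Indeed, a singularity can occur only at the origin, when $j=0$ and $\gamma_0>0$, and then $X$ does not reach the origin (Lemma~\ref{lem:density}).

Discretizing~\eqref{eq:ito} yields a volatility estimator and an approximation of $M(e_{j,m})$:
\begin{align}
\hat\sigma_j^2&=\frac{2\big(G_{j,1}-M_N(\kappa_j)\big)}{Q_N(e_{j,2\gamma_j})},\label{eq:sig}\\
\mathcal M_N^{j,m}&=G_{j,m}-\tfrac m2\,\hat\sigma_j^2\,Q_N(e_{j,m+2\gamma_j-1})+M_N(e_{j,m}-\kappa_j^m).\label{eq:frM}
\end{align}
The discretized contrast and its maximizer $\hat\theta=(\hat\theta_j)_{j=0}^d$ are
\begin{equation}\label{eq:est}
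\Lambda_N(\vartheta)=\sum_{j=0}^d\hat w_j\Big(\vartheta_j^\top V_j-\tfrac12\vartheta_j^\top Q_N(A_{j,m_j})\vartheta_j\Big),
\qquad \hat\theta_j=Q_N(A_{j,m_j})^{-1}V_j,
\end{equation}
where
\[
\begin{array}{llll}
\text{QMLE }(\ell=\qLk):& m_j=0,& \hat w_j=1,& V_j=M_N(v_{j,0});\\[3pt]
\text{MLE }(\ell=\Lk):& m_j=-2\gamma_j,& \hat w_j=\hat\sigma_j^{-2},& V_j=\big(\mathcal M_N^{j,m_j},\,-\mathcal M_N^{j,m_j+1}\big)^\top .
\end{array}
\]
The proofs show that all these inverses exist with probability tending to one. On the remaining event the estimators may be defined arbitrarily.

\begin{remark}[Agreement with~\cite{MN}]
For $0<j<d$ we have
\[
e_{j,m}-\kappa_j^m=r_j^m(\one_{I_j}-1)-(r_{j+1}^m-r_j^m)\sum_{i>j}\one_{I_i}.
\]
For $j=0$ and $j=d$ this function is $r_1^m(\one_{I_0}-1)$ and $r_d^m(\one_{I_d}-1)$ respectively, and it vanishes if $d=0$. Inserting these expressions and $M_N(1)=X_T-X_0$ in \eqref{eq:sig}--\eqref{eq:est} gives the estimators of~\cite[Section~4.1]{MN}. The one difference is the sign of the endpoint term $r_1^m(X_T\wedge r_1-X_0\wedge r_1)$ in $\mathcal M_N^{0,m}$. This term is $O_{\PP}(1)$ by stationarity, so the proof applies with either sign.
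\end{remark}

\subsection{Asymptotic properties: high frequency and long time}

We begin with the volatility. The following statement contains~\cite[Theorem~4.3]{MN}.

\begin{theorem}\label{thm:sigma}
Under $\Hy_{\qLk}$, we have $\hat\sigma_j^2-\sigma_j^2=O_{\PP}(\sqrt\Delta)+o_{\PP}(T^{-1/2})$ for every $j$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $\ell\in\{\Lk,\qLk\}$ and assume $\Hy_\ell$. Then $\hat\theta\to\theta$ in probability. If moreover $T\Delta\to0$, the following statements hold.
\begin{enumerate}[(i)]
\item $\sqrt T(\hat\theta-\theta)$ converges stably to a centered Gaussian vector independent of $\mathcal F$. Its $d+1$ two-dimensional blocks are independent, with covariances
\[
\sigma_j^2\,J_{j,-2\gamma_j}^{-1}\quad(\ell=\Lk),\qquad\qquad
\sigma_j^2\,J_{j,0}^{-1}J_{j,2\gamma_j}J_{j,0}^{-1}\quad(\ell=\qLk).
\]
\item (LAN) There are random vectors $Z_N$, converging stably to $\mathcal N(0,\Gamma)$, such that
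\[
\Lambda_N\big(\theta+u/\sqrt T\big)-\Lambda_N(\theta)=u^\top Z_N-\tfrac12u^\top Ku+o_{\PP}(1)
\]
uniformly for $u$ in bounded sets. For $\ell=\Lk$, we have $\Gamma=K=\diag(\sigma_j^{-2}J_{j,-2\gamma_j})$. For $\ell=\qLk$, we have $\Gamma=\diag(\sigma_j^2J_{j,2\gamma_j})$ and $K=\diag(J_{j,0})$.
\end{enumerate}
The same conclusions hold if the $\sigma_j$ are known and are used in place of the $\hat\sigma_j$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} is~\cite[Theorem~4.4]{MN}, with the same information matrices $\Gamma$ and with three misprints corrected. First, in the expanded contrasts of~\cite{MN} the term in $a_jb_j$ should have a plus sign, as their integral formulas and explicit estimators require. Second, the three matrix factors of the QMLE covariance appear there inverted; the form above agrees with the MLE covariance when $\gamma\equiv0$, as it must. Third, the quadratic term of the quasi-likelihood expansion is given by $K$, which in general differs from the score covariance $\Gamma$.
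\end{remark}

\subsection{Key elements of the proofs}

For sequences of random variables or vectors, we write
\[
U_N\approx U_N'\quad\text{if}\quad U_N-U_N'=O_{\PP}(T\sqrt\Delta)+o_{\PP}(\sqrt T).
\]
This relation is transitive, and it is preserved by sums and by multiplication by $O_{\PP}(1)$ factors. Such an error is always $o_{\PP}(T)$, and it is $o_{\PP}(\sqrt T)$ when $T\Delta\to0$. Consistency and normality can therefore be proved together, from the next lemma.

\begin{lemma}\label{lem:disc}
Assume $\Hy_{\qLk}$.
\begin{enumerate}[(a)]
\item $Q_N(f)/T\to\mu(f)$ in probability for every $f\in L^1(\mu)$.
\item $M_N(g)\approx M(g)$ for every function $g$ that is affine on each regime.
\item $Q_N(e_{j,k})\approx Q(e_{j,k})$ for $|k|\le2$, provided that $j\ge1$, or $k=0$, or $k\ge1$.
\item If $\gamma_0>0$ and $\Hy_{\Lk}$ holds, then $Q_N(e_{0,k})\approx Q(e_{0,k})$ whenever $|k|\le2$ and $x^k\in L^2(\mu)$. This includes all $k\in[-1,1]$.
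\end{enumerate}
\end{lemma}

Every rate in this lemma comes from the following consequence of~\eqref{eq:idea}. Define the crossing indicator of $r_i$ and, for $x,y>0$, the relative increment by
\[
\chi_i(x,y)=\big|\one_{\{x\ge r_i\}}-\one_{\{y\ge r_i\}}\big|,\qquad
\rho(x,y)=\frac{|x-y|}{x\vee y}.
\]

\begin{prop}\label{prop:key}
Assume $\mu(x^2)<\infty$. Let $s\ge0$, $0<h\le1$ and $t=s+h$. Then
\begin{align}
\E\big[(X_t-X_s)^2\big]&\le Ch,\label{eq:k1}\\
\E\big[(1+|X_t|)\,\chi_i(X_s,X_t)\big]&\le C\sqrt h,\qquad i=1,\dots,d.\label{eq:k2}
\end{align}
If in addition $\gamma_0>0$ and $\mu(x^{-2})<\infty$, then
\begin{equation}\label{eq:k3}
\E\big[\rho(X_s,X_t)^2\big]\le Ch .
\end{equation}
\end{prop}

\begin{remark}
The order in~\eqref{eq:k2} cannot be improved. For a stationary OU process with mean $r_1$ and correlation $e^{-bh}$, the crossing probability is $\pi^{-1}\arccos(e^{-bh})\sim\sqrt{2bh}/\pi$. In particular, the bound $Ch^{k/2}$ for the probability of leaving a regime, stated for all $k\ge1$ in~\cite[Proposition~4.11]{MN}, cannot hold for $k>1$. The order $\sqrt h$ is enough for the theorem.
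\end{remark}

\appendix

\section{Appendix: Properties of the process}\label{app:prop}

We use the following classical results.
\begin{itemize}
\item \emph{One-dimensional diffusions} \cite[Chapter~II]{BS}. The law $\mu$ is the normalized speed measure. Its density is
\[
\varphi(x)=\frac{c}{\varsigma(x)^2}\exp\Big(\int_1^x\frac{2\beta(y)}{\varsigma(y)^2}\vd y\Big),\qquad c>0.
\]
The scale density is proportional to $1/(\varsigma^2\varphi)$, and a boundary point near which it is not integrable is never reached. For $f\in L^1(\mu)$, the ergodic theorem gives $Q(f)/T\to\mu(f)$ almost surely.
\item \emph{It\^o's formula} holds for a $C^1$ function with locally Lipschitz derivative on an open interval that contains the path \cite[Chapter~VI, \S1]{RY}.
\item \emph{The martingale central limit theorem} \cite[Theorem~2.2]{CP}. Let $W$ be a continuous square-integrable vector martingale with $W_0=0$. If $\langle W\rangle_T/T$ converges in probability to a deterministic matrix $\Sigma$, then $W_T/\sqrt T$ converges stably to an $\mathcal N(0,\Sigma)$ vector independent of $\mathcal F$.
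\end{itemize}

\begin{lemma}\label{lem:density}
\leavevmode
\begin{enumerate}[(a)]
\item Every finite $J_{j,m}$ is positive definite, and $\mu([r_i-\varepsilon,r_i+\varepsilon])\le C\varepsilon$ for $1\le i\le d$ and $\varepsilon>0$.
\item If $\gamma_0>1/2$ and $a_0>0$, then all negative moments of $\mu$ are finite.
\item If $\gamma_0>0$ and $\mu(x^{-2})<\infty$, then almost surely $X$ never reaches $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The probability density $\varphi$ is positive inside each regime and bounded near each $r_i$.

(b) Near $0$ we have $\beta\ge a_0/2$. Hence $\varphi(x)\le Cx^{-2\gamma_0}\exp(-\delta x^{1-2\gamma_0})$ there, for some $\delta>0$.

(c) We have $2/(x\varsigma)\le x^{-2}\varphi+1/(\varsigma^2\varphi)$. The left side is not integrable at $0$, while $x^{-2}\varphi$ is. So the scale density is not integrable at $0$.
\end{proof}

\section{Appendix: Proofs}\label{app:proofs}

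\subsection{Proof of Theorem~\ref{thm:sigma}}

The function $\kappa_j$ is affine on each regime, and $2\gamma_0\in\{0\}\cup[1,2]$. Lemma~\ref{lem:disc}(b), identity~\eqref{eq:ito} with $m=1$, and Lemma~\ref{lem:disc}(c) give in turn
\[
\hat\sigma_j^2\,Q_N(e_{j,2\gamma_j})\approx2\big(G_{j,1}-M(\kappa_j)\big)
=\sigma_j^2\,Q(e_{j,2\gamma_j})\approx\sigma_j^2\,Q_N(e_{j,2\gamma_j}).
\]
By Lemma~\ref{lem:disc}(a), $Q_N(e_{j,2\gamma_j})/T$ has a positive limit. Hence $T(\hat\sigma_j^2-\sigma_j^2)\approx0$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $v_j=v_{j,m_j}$ and $A_j=A_{j,m_j}$, and let $S_j=V_j-Q_N(A_j)\theta_j$ be the unweighted score. By~\eqref{eq:est},
\begin{align}
\hat\theta_j-\theta_j&=\Big(\frac{Q_N(A_j)}{T}\Big)^{-1}\frac{S_j}{T},\label{eq:err}\\
\Lambda_N\big(\theta+u/\sqrt T\big)-\Lambda_N(\theta)
&=\sum_{j=0}^d\hat w_j\Big(u_j^\top\frac{S_j}{\sqrt T}-\frac12\,u_j^\top\frac{Q_N(A_j)}{T}\,u_j\Big).\label{eq:lan}
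\end{align}
We compare the two terms of $S_j$ with their continuous versions.

\paragraph{Step 1: $V_j\approx M(v_j)$.}
For the QMLE this is Lemma~\ref{lem:disc}(b). For the MLE, let $m\in\{-2\gamma_j,1-2\gamma_j\}$ and $f=e_{j,m+2\gamma_j-1}$, so that $f$ is $e_{j,-1}$ or $e_{j,0}$. By~\eqref{eq:ito} and~\eqref{eq:frM},
\[
\mathcal M_N^{j,m}-M(e_{j,m})
=(M_N-M)(e_{j,m}-\kappa_j^m)
-\frac m2\,\sigma_j^2\,(Q_N-Q)(f)
-\frac m2\,T(\hat\sigma_j^2-\sigma_j^2)\,\frac{Q_N(f)}{T}.
\]
The first term is $\approx0$ by Lemma~\ref{lem:disc}(b), the second by parts (c) and (d), and the third by part (a) and Theorem~\ref{thm:sigma}. If $\gamma_0=0$, the function $e_{0,-1}$ does not occur, because it comes with the factor $m=0$. If $\sigma_j$ is known, the third term is absent.

\paragraph{Step 2: $Q_N(A_j)\theta_j\approx Q(A_j)\theta_j$.}
The entries of $A_j$ are $\pm e_{j,k}$ with $k\in\{m_j,m_j+1,m_j+2\}\subset[-2,2]$. For the QMLE, Lemma~\ref{lem:disc}(c) covers all of them. For the MLE, parts (c) and (d) cover all of them except possibly $e_{0,-2\gamma_0}$ with $\gamma_0>1/2$. In $A_0\theta_0$ this entry is multiplied by $a_0$. If $a_0=0$, it drops out. If $a_0>0$, then $x^{-2\gamma_0}\in L^2(\mu)$ by Lemma~\ref{lem:density}(b), and part (d) applies.

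\paragraph{Step 3: conclusion.}
Steps 1 and 2, together with the first identity in~\eqref{eq:alg}, give
\[
S_j\approx M(v_j)-Q(\beta v_j)=\int_0^T(\varsigma v_j)(X_t)\vd B_t=:W^j_T .
\]
By the second identity and $\Hy_\ell$, each $W^j$ is a square-integrable martingale with $\langle W^j\rangle_T=\sigma_j^2Q(A_{j,2m_j+2\gamma_j})$. The brackets between different blocks vanish, since the regimes are disjoint. The ergodic theorem and the martingale central limit theorem yield
\[
T^{-1/2}(W^j_T)_{j=0}^d\longrightarrow
\mathcal N\big(0,\diag(\sigma_j^2J_{j,2m_j+2\gamma_j})\big)\qquad\text{stably}.
\]
By Lemmas~\ref{lem:disc}(a) and~\ref{lem:density}(a), $Q_N(A_j)/T$ converges in probability to the invertible matrix $J_{j,m_j}$. By Theorem~\ref{thm:sigma}, $\hat w_j\to w_j$ in probability.

In all cases $S_j=o_{\PP}(T)$, so~\eqref{eq:err} gives consistency. If $T\Delta\to0$, then $S_j=W^j_T+o_{\PP}(\sqrt T)$. Slutsky's lemma for stable convergence now gives (i) from~\eqref{eq:err}, and (ii) from~\eqref{eq:lan} with $Z_N=(\hat w_jS_j/\sqrt T)_{j=0}^d$. \qed

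\subsection{Proof of Lemma~\ref{lem:disc}}

For $1\le p<\infty$ and $f\in L^p(\mu)$, we have
\begin{equation}\label{eq:cont}
\omega_p(f):=\sup_{0\le h\le\Delta}\E\big[|f(X_h)-f(X_0)|^p\big]^{1/p}\longrightarrow0 .
\end{equation}
For bounded continuous $f$, this follows from path continuity and dominated convergence. Such functions are dense in $L^p(\mu)$, and $\omega_p(f)\le\omega_p(f_0)+2\|f-f_0\|_p$ by stationarity. This proves~\eqref{eq:cont} in general.

\paragraph{Proof of (a).}
By stationarity, $\E|Q_N(f)-Q(f)|\le T\omega_1(f)=o(T)$. The ergodic theorem gives the claim.

\paragraph{Proof of (b).}
Removing the jumps of $g$ leaves a Lipschitz function. Therefore
\[
|g(y)-g(x)|\le C|y-x|+C\sum_{i=1}^d\chi_i(x,y).
\]
With $\delta_t=g(X_t)-g(\bar X_t)$, we have
\[
M(g)-M_N(g)=\int_0^T\delta_t\,\beta(X_t)\vd t+\int_0^T\delta_t\,\varsigma(X_t)\vd B_t .
\]
By~\eqref{eq:growth}, \eqref{eq:k1}, \eqref{eq:k2} and the Cauchy--Schwarz inequality, $\E|\delta_t\beta(X_t)|\le C\sqrt\Delta$. So the first integral is $O_{\PP}(T\sqrt\Delta)$.

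For the second integral, take $p=2+2\gamma_d$. By $\Hy_{\qLk}$ and~\eqref{eq:growth}, $g\in L^p(\mu)$ and $\varsigma\in L^{p/\gamma_d}(\mu)$, where $p/0=\infty$. Since $1/p+\gamma_d/p=1/2$, the It\^o isometry and H\"older's inequality bound the $L^2$ norm of this integral by $\sqrt T\,\omega_p(g)\,\|\varsigma\|_{p/\gamma_d}=o(\sqrt T)$.

\paragraph{Proof of (c) and (d).}
It suffices to show that $\E|e_{j,k}(X_t)-e_{j,k}(\bar X_t)|\le C\sqrt\Delta$. The increments of the step function $e_{j,k}-\kappa_j^k$ are bounded by $C\sum_i\chi_i$, to which~\eqref{eq:k2} applies. It remains to treat $\kappa_j^k$.

In case (c), its derivative $k\,e_{j,k-1}$ is bounded in absolute value by $C(1+|x|)$. Hence
\[
|\kappa_j(y)^k-\kappa_j(x)^k|\le C(1+|x|+|y|)\,|y-x|,
\]
and we conclude by the Cauchy--Schwarz inequality and~\eqref{eq:k1}.

In case (d), we have $\kappa_0(x)=x\wedge r_1$. For $x,y>0$, put $z=(x\wedge y)/(x\vee y)=1-\rho(x,y)$. Since $1-z^{|k|}\le1-z^2\le2(1-z)$,
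\[
|\kappa_0(y)^k-\kappa_0(x)^k|\le|y^k-x^k|=(x^k\vee y^k)\big(1-z^{|k|}\big)\le2(x^k+y^k)\,\rho(x,y).
\]
We conclude by the Cauchy--Schwarz inequality and~\eqref{eq:k3}. \qed

\subsection{Proof of the key result: Proposition~\ref{prop:key}}

Let $F\in L^1(\mu)$ be convex, with right derivative $F'\in L^2(\mu)$, and set
\[
D_F(x,y)=F(y)-F(x)-F'(x)(y-x)\ge0 .
\]
By~\eqref{eq:growth}, $\beta$ and $\varsigma$ belong to $L^2(\mu)$. In particular, $F'(X_s)\int_s^t\varsigma(X_u)\vd B_u$ is integrable and has mean zero. Stationarity gives $\E F(X_t)=\E F(X_s)$, and therefore
\begin{equation}\label{eq:master}
\E\,D_F(X_s,X_t)=-\int_s^t\E\big[F'(X_s)\beta(X_u)\big]\vd u\le h\,\|F'\|_2\,\|\beta\|_2 .
\end{equation}

\paragraph{The choice $F(x)=x^2$.} Here $D_F(x,y)=(y-x)^2$, which gives~\eqref{eq:k1}.

\paragraph{The choice $F(x)=(x-r_i)^+$.} Here $D_F(x,y)=|y-r_i|\,\chi_i(x,y)$. Distinguishing whether or not $|y-r_i|\le\sqrt h$, we get
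\[
\chi_i(x,y)\le\one_{\{|y-r_i|\le\sqrt h\}}+h^{-1/2}D_F(x,y).
\]
Lemma~\ref{lem:density}(a) and~\eqref{eq:master} now show that $\E\,\chi_i(X_s,X_t)\le C\sqrt h$. Since $(1+|y|)\chi_i\le(1+r_i)\chi_i+D_F$, inequality~\eqref{eq:k2} follows.

\paragraph{The choice $F(x)=-\log x$.} This function is admissible when $\gamma_0>0$ and $\mu(x^{-2})<\infty$, because $|F(x)|\le x+1/x$ and $F'(x)=-1/x$. Between $x$ and $y$ we have $F''\ge(x\vee y)^{-2}$. Taylor's formula gives $D_F(x,y)\ge\rho(x,y)^2/2$, and~\eqref{eq:k3} follows. \qed

\end{document}
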